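# The Square Root Barrier for Adaptive Length Functions: Deterministic Lower Bounds in the Least-Squares Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electrical flow algorithms and interior point methods repeatedly choose a length function and solve the weighted least-squares problem it defines. We bound from below the number of such solves for every deterministic algorithm that has no other access to the conservation constraints. These constraints may define any real subspace; they need not come from a graph. Suppose there are $m$ arcs, each with forward capacity $1$ and backward capacity $U$. Approximating the optimal value within any constant factor takes $\Omega(\min(m^{1/2},(mU)^{1/3}))$ solves. Known algorithms match this within polylogarithmic factors. In particular, halving the duality gap of a linear program from a point on its central path takes $\Theta(\sqrt m)$ solves in this model, so the classical interior point bound for this task is optimal. For $U\ge m$, we also show that additive error $\epsilon m$ takes $\Omega(\min(m,\sqrt{m\log(1/\epsilon)}))$ solves.

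Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]; G.1.6 [**Numerical Analysis**]: Optimization

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Electrical flows, interior point methods, length functions, lower bounds

## 1. *Introduction*

Many algorithms for flow problems share one plan. They assign lengths to the arcs, solve an easier problem defined by these lengths, and use the solution to choose new lengths. The number of iterations depends on how well the lengths are chosen.

Goldberg and Rao [1998] showed how much the choice matters. By adapting the lengths to the residual capacities and to the remaining flow value, they halve the duality gap of a maximum flow problem with $O(\sqrt m)$ blocking flow computations, whatever the capacities. They also identified a wide class of length functions to which their analysis applies. This raises the question of how few iterations the best adaptive length function needs.

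The same count appears when electrical flows replace blocking flows. An electrical flow solves a least-squares problem in which the lengths act as resistances, so it makes sense for arbitrary linear conservation constraints. The interior point methods of Renegar [1988], Kojima et al. [1989], and Monteiro and Adler [1989] halve the duality gap of a linear program with $O(\sqrt m)$ such solves. Daitch and Spielman [2008] used this approach to match the $m^{3/2}$ time bound of Goldberg and Rao up to logarithmic factors. For approximate undirected flows, Christiano et al. [2011] found a length function that needs only about $m^{1/3}$ solves, and Chin et al. [2013] extended it to general constraints.

We prove that no deterministic rule for choosing lengths improves either exponent, if the rule must work for arbitrary linear constraints and learns about them only from the solves. We call such an algorithm *black-box*. It need not use a barrier, follow a path, or keep its iterates feasible. It may remember every answer and do unlimited exact computation between solves. It may even replace the length function by any positive definite quadratic form.

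Table I summarizes the bounds. Each of the $m$ arcs has forward capacity $1$ and backward capacity $U$. Thus $U=1$ is the undirected case, and $U\ge m$ gives a linear program with one inequality per arc. The $O^*$ notation hides factors polylogarithmic in $m$.

TABLE I. BOUNDS ON THE NUMBER OF LEAST-SQUARES SOLVES.

| Year | Source | Scope | Bound |
|---|---|---|---|
| 1988–89 | Renegar; Kojima et al.; Monteiro & Adler | $U\ge m$ | $O(m^{1/2})$ |
| 2011–13 | Christiano et al.; Chin et al. | $U=1$ | $O^*(m^{1/3})$ |
| 2020 | Carmon et al. (see Section 6) | $U\le m$ | $O^*((mU)^{1/3})$ |
| 1996 | Todd & Ye | a family of long-step primal-dual methods | $\Omega(m^{1/3})$ |
| 2008 | Deza et al. | methods that follow the central path | $\Omega(m^{1/2}/\log^{O(1)}m)$ |
| 2027 | this paper | all deterministic black-box algorithms | $\Omega(\min(m^{1/2},(mU)^{1/3}))$ |

NOTE: The upper bounds and the last row are for constant accuracy. The two earlier lower bounds use their own instances and stopping criteria.

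The earlier lower bounds for interior point methods restrict the trajectory of the algorithm. So do the exponential bounds of Allamigeon et al. [2018; 2022], which also use very large coefficients. Such results leave open that a method with a different trajectory needs only a polylogarithmic number of solves. Carmon et al. [2020] prove a lower bound for a different oracle, which minimizes a general convex function over a small ball.

To our knowledge, ours is the first polynomial lower bound on least-squares solves that places no condition on the lengths or the trajectory. Our instances are well scaled. For $U\ge m$, the algorithm is given a point on the central path, and all optimal primal and dual slacks lie in $[0,m]$.

We prove two further bounds for $U\ge m$. If each iteration may solve for $k$ right-hand sides at once, then $\Omega(\sqrt{m/k})$ iterations are needed. If the value is wanted within $\epsilon m$, then $\Omega(\min(m,\sqrt{m\log(1/\epsilon)}))$ solves are needed. Goldberg and Rao asked whether their bound can be made independent of the precision of the data. The second result says that, for deterministic black-box algorithms, an $O^*(\sqrt m)$ count cannot be made independent of the accuracy.

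The restrictions of the model matter. We prove nothing about randomized algorithms or about blocking flows. Our hard instances are real subspaces that depend on the algorithm, and we do not bound the bit size of their bases. The results therefore do not conflict with algorithms that exploit graph structure, such as those of Mądry [2013] and Chen et al. [2022].

The proof is an adversary argument in the tradition of Nemirovski and Yudin [1983]. The adversary maintains a flow of large value and a dual solution certifying that no such flow exists. Each of the two is consistent with all answers given so far. To survive an iteration, the adversary adds to each a vector concentrated on a few arcs. The construction of these vectors borrows two ideas: reweighting rows to bound leverage scores [Cohen et al. 2015], and freezing coordinates that approach their bounds [Lovett and Meka 2015].

Section 2 defines the problem and the model, and Section 3 describes the information the adversary keeps. Section 4 presents the adversary, with one construction postponed to Section 5. We derive the main bounds in Section 6 and the dependence on accuracy in Section 7. Section 8 transfers the bounds to other formulations, and Section 9 lists open problems.

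## 2. *Background*

We call the indices $1,\dots,m$ *arcs*. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the $i$th unit vector, and $x\circ y$ for the entrywise product. Inequalities between vectors are entrywise.

A *circulation space* is a linear subspace $\mathcal C\subseteq\mathbf R^m$. Its elements are *circulations*, and the elements of $\mathcal C^\perp$ are *tensions*. In a graph, these are the vectors that satisfy flow conservation and the vectors of potential differences, respectively. For $1\le U\le\infty$, we study

$$v_U(\mathcal C)=\max\{\mathbf 1^\top f:\ f\in\mathcal C,\ -U\mathbf 1\le f\le\mathbf 1\}.$$

The zero circulation is feasible, so $0\le v_U\le m$. A vector $f\le \mathbf 1$ with nonnegative sum has no entry below $-m$. Hence $v_U=v_\infty$ for $U\ge m$.

A *metric* is a symmetric positive definite $m\times m$ matrix $D$. A positive length function $\ell$ gives the metric $\mathrm{diag}(\ell)$. We put $\|x\|_D=(x^\top Dx)^{1/2}$, so that $x^\top y\le\|x\|_D\|y\|_{D^{-1}}$.

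A *solve* takes a metric $D$ and a vector $w$, and returns the unique pair

$$x\in\mathcal C,\qquad y\in\mathcal C^\perp,\qquad Dx+y=w.$$

Equivalently, $x$ minimizes $\frac12x^\top Dx-w^\top x$ over $\mathcal C$. For a graph and a diagonal metric, this is an electrical flow computation.

A *black-box algorithm* is told $m$, $U$, and the dimension of $\mathcal C$. In an *iteration*, it names a metric $D$ and vectors $w_1,\dots,w_k$, where $k\ge1$, and receives the answers to the $k$ solves. Its choices and its output are arbitrary functions of the earlier answers. In particular, it is deterministic. All counts of iterations and solves are worst-case counts.

## 3. *Positions*

We first record the upper bound on the value that a tension provides. It plays the role of the volume bound of Goldberg and Rao.

LEMMA 3.1. *If $h\in\mathcal C^\perp$ and $h\le\mathbf 1$, then $v_U(\mathcal C)\le m-\mathbf 1^\top h$ for every $U$.*

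PROOF. A feasible $f$ satisfies $\mathbf 1^\top f=(\mathbf 1-h)^\top f\le(\mathbf 1-h)^\top\mathbf 1$. □

Let $X$ be the span of the vectors $x$ returned so far, and $Y$ the span of the vectors $y$. The answer to a solve is unique. Therefore every space $\mathcal C$ with $X\subseteq\mathcal C\subseteq Y^\perp$ would have produced the same answers. We call such a space *consistent*.

A *position* is a tuple $(X,Y,f,h)$ such that

$$X\perp Y,\qquad f\perp Y,\qquad h\perp X,\qquad f\le\mathbf 1,\qquad h\le\mathbf 1.$$

Thus $f$ could still be a circulation, and $h$ could still be a tension. The *surplus* of the position is $g=\mathbf 1^\top f+\mathbf 1^\top h-m$. It is the amount by which the value of $f$ exceeds the bound that $h$ would give. Expanding the product shows that

$$f^\top h=g+(\mathbf 1-f)^\top(\mathbf 1-h).\tag{1}$$

For $\mu>0$, a position is *$\mu$-centered* if $(\mathbf 1-f)\circ(\mathbf 1-h)=\mu\mathbf 1$.

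LEMMA 3.2. *Let $(X,Y,f,h)$ be a position with $f\ge-U\mathbf 1$ and $\dim X,\dim Y\le m/2-1$. There are consistent spaces $\mathcal C_0$ and $\mathcal C_1$ of dimension $\lfloor m/2\rfloor$ such that*

$$v_U(\mathcal C_0)\le m-\mathbf 1^\top h\qquad\text{and}\qquad v_U(\mathcal C_1)\ge\mathbf 1^\top f.$$

PROOF. Choose $\mathcal C_1$ between $X+\mathrm{span}(f)$ and $Y^\perp$. Choose $\mathcal C_0$ between $X$ and $(Y+\mathrm{span}(h))^\perp$. In both cases the first space is contained in the second. The first has dimension at most $m/2$, and the second has dimension at least $m/2$. Now $f$ is feasible for $\mathcal C_1$, and Lemma 3.1 applies to $\mathcal C_0$. □

## 4. *The Adversary*

A circulation and a tension of the same space are orthogonal. By (1), a position with positive surplus has $f^\top h>0$, and the algorithm may try to expose this conflict. The next lemma shows how to prevent that. It suffices to perturb $f$ and $h$ by two long vectors that are orthogonal to everything the iteration involves.

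LEMMA 4.1. *Suppose $X\perp Y$, $f\perp Y$, $h\perp X$, and $P=f^\top h>0$. Given a metric $D$ and vectors $w_1,\dots,w_k$, let*

$$Z=DX+Y+\mathrm{span}(Df,\,h,\,w_1,\dots,w_k).$$

*Suppose that $\alpha\perp Z$, $\beta\perp D^{-1}Z$, $\alpha\perp\beta$, and $\|\alpha\|_D\|\beta\|_{D^{-1}}\ge2P$. Then there are pairs $(x_j,y_j)$ with $Dx_j+y_j=w_j$ such that $X'=X+\mathrm{span}(x_1,\dots,x_k)$ and $Y'=Y+\mathrm{span}(y_1,\dots,y_k)$ satisfy*

$$X'\perp Y',\qquad f-\alpha\perp Y',\qquad h-\beta\perp X'.$$

*Moreover, $(f-\alpha)^\top(h-\beta)=P$.*

PROOF. Multiply $X,f,\alpha,x_j$ by $D^{1/2}$, and multiply $Y,Z,h,\beta,w_j,y_j$ by $D^{-1/2}$. This turns the hypotheses and the conclusions into those for $D=I$. So assume $D=I$. Then $\alpha$ and $\beta$ are orthogonal to $Z$ and to each other, which gives the last claim.

Let $A=\|\alpha\|^2$ and $B=\|\beta\|^2$. Since $AB\ge4P^2$, the equation

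$$\frac{\rho^2}{A}+\frac{P^2}{B}=\rho$$

has a root $\rho>0$. Put $z=-(\rho/A)\alpha+(P/B)\beta$. Then

$$z\perp Z,\qquad\alpha^\top z=-\rho,\qquad\beta^\top z=P,\qquad\|z\|^2=\rho.$$

For each $j$, let $\xi_j\in X$ and $t_j\in\mathbf R$ minimize $\|w_j-\xi_j-t_jf\|^2+\rho t_j^2$. Put $\bar x_j=\xi_j+t_jf$ and $\bar y_j=w_j-\bar x_j$. Both vectors lie in $Z$. The optimality conditions are $\bar y_j\perp X$ and $f^\top\bar y_j=\rho t_j$. We also have $\bar x_j\perp Y$ and $h^\top\bar x_j=Pt_j$. Define

$$x_j=\bar x_j+t_jz,\qquad y_j=\bar y_j-t_jz.$$

Then $x_j+y_j=w_j$, $x_j\perp Y$, and $y_j\perp X$. For all $i$ and $j$,

$$x_i^\top y_j=t_if^\top\bar y_j-t_it_j\|z\|^2=0.$$

Hence $X'\perp Y'$. Finally, $f-\alpha\perp Y$ and $h-\beta\perp X$, and

$$(f-\alpha)^\top y_j=\rho t_j+t_j\alpha^\top z=0,\qquad(h-\beta)^\top x_j=Pt_j-t_j\beta^\top z=0.\qquad\square$$

The perturbations must not push $f$ or $h$ above $\mathbf 1$. A large positive entry of $\alpha$ or $\beta$ is harmless in this respect, and it contributes much to the norm. We therefore build the perturbations from vectors that are close to positive multiples of unit vectors.

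For $H\ge2$, an *$H$-spike at arc $i$* is a vector $H(e_i-\lambda)$ with

$$\|\lambda\|_\infty\le\frac1{4H}\qquad\text{and}\qquad\|\lambda\|_2^2\le\frac1{4H}.$$

If $u$ is an $H$-spike and $u'$ is an $H'$-spike at the same arc, then

$$u^\top u'\ge HH'\left(1-\tfrac18-\tfrac18-\tfrac18\right)\ge HH'/2.\tag{2}$$

The following lemma is proved in Section 5.

LEMMA 4.2. *For every $H\ge2$ there is an online procedure, the $H$-supplier, that supports up to $m/(64H)$ requests of the following kind. The caller names a subspace $W$ with $\dim W+1\le m/(32H)$. The supplier offers a menu that contains, for more than $m/2$ arcs $i$, one $H$-spike at $i$ orthogonal to $W$. The caller takes one spike from the menu. Whatever the caller does, every entry of the sum of the spikes taken stays in $[-1/2,\ H+1/2]$.*

The adversary works in *phases*. Let $N$ bound the number of solves in the entire run. A phase lasts for at most $T\le N$ iterations and has two parameters $H_1$ and $H_2$, with

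$$2\le H_1,H_2\le\frac{m}{384N}.\tag{3}$$

It starts from a $\mu$-centered position. Let $p=\mathbf 1-f$ and $q=\mathbf 1-h$ be the slacks at the start; these two vectors stay fixed during the phase. The adversary creates an $H_1$-supplier and an $H_2$-supplier, and sets $k_r=\lfloor m/(64H_rT)\rfloor$ for $r=1,2$. It handles an iteration $D,w_1,\dots,w_k$ as follows.

(1) Form the space $Z$ of Lemma 4.1 from the current position.

(2) For $j=1,\dots,k_2$, ask the second supplier for spikes $u$ such that $q\circ u$ is orthogonal to $D^{-1}Z$, to $\mathbf 1$, and to $D^{-1}\beta_1,\dots,D^{-1}\beta_{j-1}$. Take the spike that maximizes $\|q\circ u\|_{D^{-1}}$, and set $\beta_j=q\circ u$. Let $\beta=\sum_j\beta_j$.

(3) Let $b$ be the smallest of the norms $\|\beta_j\|_{D^{-1}}$. Let $M$ be the menu of a request at which this minimum was attained.

(4) For $j=1,\dots,k_1$, ask the first supplier for spikes $u$ such that $p\circ u$ is orthogonal to $Z$, to $\mathbf 1$, to $\beta$, and to $D\alpha_1,\dots,D\alpha_{j-1}$. Take a spike at an arc that also occurs in $M$, and set $\alpha_j=p\circ u$. Let $\alpha=\sum_j\alpha_j$.

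(5) Answer as in Lemma 4.1, and move to $(X',Y',f-\alpha,h-\beta)$.

THEOREM 4.3. *Suppose a phase satisfying inequalities (3) starts from a $\mu$-centered position with $P=f^\top h>0$, and*

$$T\le\frac{\mu m}{512P}\sqrt{H_1H_2}.$$

*Then every step of the phase can be carried out, and every iteration ends in a position. The numbers $\mathbf 1^\top f$, $\mathbf 1^\top h$, and $f^\top h$ do not change. Throughout the phase,*

$$p/2\le\mathbf 1-f\le(H_1+3/2)\,p\qquad\text{and}\qquad q/2\le\mathbf 1-h.$$

PROOF. We first check that the requests are legal. Supplier $r$ receives at most $Tk_r\le m/(64H_r)$ of them. The condition $p\circ u\perp z$ is the same as $u\perp p\circ z$, and likewise for $q$. Since $\dim Z\le2N+2$, each request names a subspace $W$ with

$$\dim W+1\le2N+4+k_r\le6N+k_r\le\frac m{32H_r}.$$

Any two menus share an arc, so the choice in step (4) exists.

Next we check the norm condition of Lemma 4.1. The vectors $\beta_j$ are pairwise orthogonal in the inner product given by $D^{-1}$. Hence $\|\beta\|_{D^{-1}}\ge b\sqrt{k_2}$.

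Consider $\alpha_j=p\circ u$, and let $u'$ be the spike of $M$ at the same arc as $u$. The spike taken from $M$ had the largest norm on that menu, so $\|q\circ u'\|_{D^{-1}}\le b$. Using $p\circ q=\mu\mathbf 1$ and inequality (2), we get

$$b\,\|\alpha_j\|_D\ge(p\circ u)^\top(q\circ u')=\mu\,u^\top u'\ge\mu H_1H_2/2.$$

The vectors $\alpha_j$ are pairwise orthogonal in the inner product given by $D$. Inequalities (3) and $T\le N$ imply $k_r\ge1$, and hence $k_r\ge m/(128H_rT)$. Therefore

$$\|\alpha\|_D\|\beta\|_{D^{-1}}\ge\sqrt{k_1k_2}\,\frac{\mu H_1H_2}{2}\ge\frac{\mu m\sqrt{H_1H_2}}{256\,T}\ge2P.$$

The orthogonality conditions of Lemma 4.1 hold by construction. So the lemma applies, and it preserves $f^\top h$. The sums $\mathbf 1^\top f$ and $\mathbf 1^\top h$ are preserved because $\alpha,\beta\perp\mathbf 1$.

Finally, $\mathbf 1-f=p\circ(\mathbf 1+\Sigma_1)$ and $\mathbf 1-h=q\circ(\mathbf 1+\Sigma_2)$, where $\Sigma_r$ is the sum of the spikes taken from supplier $r$. Lemma 4.2 gives the stated bounds, and these imply $f,h\le\mathbf 1$. □

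## 5. *Nuts and Bolts*

In this section we construct the supplier. We first show that, for most arcs $i$, a small correction makes $e_i$ orthogonal to a given subspace of low dimension. The correction must be small in two norms at once. To achieve this we use a variant of the reweighting argument of Cohen et al. [2015].

LEMMA 5.1. *Let $W$ be a subspace of dimension at most $d$, let $A$ be a set of arcs, and let $0<\tau<1$. For all but at most $d/\tau$ arcs $i\in A$, there is a vector $\lambda$ supported on $A$ such that*

$$e_i-\lambda\perp W,\qquad\|\lambda\|_\infty\le\tau,\qquad\|\lambda\|_2^2\le\tau.$$

PROOF. Restrict the vectors of $W$ to $A$, and let $d'\le d$ be the dimension of the result. If $d'=0$, take $\lambda=0$. Otherwise, let $v_j\in\mathbf R^{d'}$, for $j\in A$, be the rows of a basis matrix of the restriction. These rows span $\mathbf R^{d'}$. The condition $e_i-\lambda\perp W$ says that $\sum_j\lambda_jv_j=v_i$.

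For weights $\omega\in[\tau,1]^A$, put

$$G=\sum_j\omega_jv_jv_j^\top,\qquad\sigma_j=\omega_jv_j^\top G^{-1}v_j.$$

The numbers $\sigma_j$ form the diagonal of an orthogonal projection of rank $d'$. So they lie in $[0,1]$ and sum to $d'$.

Choose $\omega$ to minimize $\ln\det G-\tau\sum_j\ln\omega_j$ over the compact set $[\tau,1]^A$. The partial derivative with respect to $\omega_j$ is $(\sigma_j-\tau)/\omega_j$. Thus $\sigma_j>\tau$ implies $\omega_j=\tau$, and $\sigma_j<\tau$ implies $\omega_j=1$. In every case, $\omega_j\sigma_j\le\tau$.

At most $d/\tau$ arcs have $\sigma_i\ge\tau$. For any other arc $i\in A$ we have $\omega_i=1$, and we set $\lambda_j=\omega_jv_j^\top G^{-1}v_i$. Then $\sum_j\lambda_jv_j=v_i$. The Cauchy–Schwarz inequality gives $\lambda_j^2\le\omega_j\sigma_j\sigma_i\le\tau^2$. Since $\omega_j\le1$, we also have

$$\sum_j\lambda_j^2\le\sum_j\omega_j(v_j^\top G^{-1}v_i)^2=v_i^\top G^{-1}v_i=\sigma_i\le\tau.\qquad\square$$

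The corrections of different spikes must not pile up. We make each correction almost orthogonal to the sum of the earlier ones, and we stop using an arc once this sum is large on it.

PROOF OF LEMMA 4.2. Write the sum of the spikes taken so far as $H\sum_{i\in B}e_i-\kappa$. Here $B$ is the set of arcs at which spikes were taken, and $\kappa$ is the sum of their corrections $H\lambda$. Call an arc $j$ *active* if $j\notin B$ and $|\kappa_j|\le1/4$.

Given $W$, apply Lemma 5.1 to the subspace $W+\mathrm{span}(\kappa)$, the set of active arcs, and $\tau=1/(4H)$. Offer the resulting spikes $H(e_i-\lambda)$. At most $4H(\dim W+1)\le m/8$ active arcs are missing from this menu.

Taking a spike changes $\kappa$ only on active arcs, and by at most $1/4$ on each. So $\|\kappa\|_\infty\le1/2$ at all times. No arc receives two spikes, and the bounds on the sum follow.

It remains to count the inactive arcs. If the spike at $i$ is taken, then $e_i-\lambda\perp\kappa$ gives $\kappa^\top\lambda=\kappa_i\le1/4$. Hence

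$$\|\kappa+H\lambda\|_2^2\le\|\kappa\|_2^2+H/2+H/4.$$

There are at most $m/(64H)$ requests, so $\|\kappa\|_2^2\le m/64$ throughout. Thus at most $m/4$ arcs have $|\kappa_j|>1/4$. Also, $|B|\le m/128$. Since $1/8+1/4+1/128<1/2$, every menu contains more than $m/2$ arcs. □

## 6. *Iteration Bounds*

A single phase yields the main theorem.

THEOREM 6.1. *Let $0<\delta\le1/3$ and $1\le U\le\infty$. Suppose a deterministic black-box algorithm uses at most $T$ iterations and at most $N$ solves, where $1\le T\le N$ and*

$$T\le2^{-18}\,\delta^2\min\left(\frac mN,\ \sqrt{\frac{mU}N}\right).$$

*Then there are two circulation spaces of dimension $\lfloor m/2\rfloor$ on which the algorithm receives the same answers, one with $v_U\le\delta m$ and one with $v_U\ge(1-\delta)m$.*

PROOF. Start from $X=Y=\{0\}$ and $f=h=(1-\delta)\mathbf 1$. This position is $\delta^2$-centered, and $0<P\le m$. Let $H_2=m/(384N)$ and $H_1=\min(2U,H_2)$. The hypothesis and $T\ge1$ give $N\le2^{-18}m$, so inequalities (3) hold. Moreover,

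$$\frac{\mu m}{512P}\sqrt{H_1H_2}\ \ge\ \frac{\delta^2}{512\cdot384}\min\left(\frac mN,\sqrt{\frac{mU}N}\right)\ \ge\ T.$$

By Theorem 4.3, one phase answers all the iterations. At the end, $\mathbf 1^\top f=\mathbf 1^\top h=(1-\delta)m$. Every entry of $f$ is at least $1-\delta(2U+3/2)\ge-U$. Since $\dim X,\dim Y\le N$, Lemma 3.2 supplies the two spaces. □

COROLLARY 6.2. *Fix $\gamma\ge1$. Suppose a deterministic black-box algorithm always outputs a number in $[v_U/\gamma,\ v_U]$. Then:*

*—it needs $\Omega(\min(m^{1/2},(mU)^{1/3}))$ solves;*

*—if $U\ge m$ and it makes at most $k$ solves per iteration, it needs $\Omega(\sqrt{m/k})$ iterations.*

PROOF. Let $\delta=1/(\gamma+2)$. Then $(1-\delta)/\gamma>\delta$, so no output is correct for both spaces of Theorem 6.1. Apply the theorem with $T=N$ for the first claim, and with $N=kT$ for the second. □

An algorithm that outputs an approximately optimal feasible circulation also yields such a number, so the same bounds apply to it.

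*Remark.* The first bound of Corollary 6.2 is tight within polylogarithmic factors for every $U$, and within a constant factor for $U\ge m$. More precisely, known algorithms distinguish $v_U\le m/3$ from $v_U\ge2m/3$ with that many solves.

Let $U\ge m$. The pair $f=h=0$ lies on the central path and has duality gap $m$. From such a pair, the short-step primal-dual method reduces the gap to $\epsilon m$ in $O(\sqrt m\log(1/\epsilon))$ Newton steps [Kojima et al. 1989; Monteiro and Adler 1989]. Each step is one solve, with lengths $\ell_j=(1-h_j)/(1-f_j)$. For $U<m$, path following with the logarithmic barrier of the box uses $O^*(\sqrt m)$ solves.

For the bound $O^*((mU)^{1/3})$, we use the following result of Carmon et al. [2020]. Let $F$ be convex, with polynomially bounded Hessian, and suppose that $|\nabla^3F[u,u,z]|\le K\|z\|_2\nabla^2F[u,u]$ everywhere. Suppose $F$ has a minimizer over $\mathcal C$ of norm at most $R$, where $R$ and $K$ are polynomially bounded and $RK\geq1$. Then $F$ can be minimized over $\mathcal C$ to inverse polynomial accuracy with $O^*((RK)^{2/3})$ least-squares solves.

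Apply this to $F(x)=t\ln\sum_a\exp(a(x)/t)$, where $t=1/(20\ln(2m+1))$ and $a$ ranges over the affine functions $x_j$, $-x_j/U$, and $2-3\,\mathbf 1^\top x/(2m)$. Here $K=O(\log m)$. If $v_U\ge2m/3$, the minimum of $F$ over $\mathcal C$ is at most $1.05$. Any $x\in\mathcal C$ with $F(x)\le1.1$ satisfies $-1.1U\mathbf 1\le x\le1.1\cdot\mathbf 1$ and $\mathbf 1^\top x\ge0.6m$. Such an $x$ proves that $v_U>m/3$. It also has $\|x\|_2^2\le\|x\|_1\|x\|_\infty\le3mU$, so we may take $R=\sqrt{3mU}$.

## 7. *Accuracy Results*

A phase keeps the surplus constant but uses up its suppliers. We now show that the adversary can return to a centered position by giving up three quarters of the surplus. It can then begin a new phase.

LEMMA 7.1. *Let $\mu>0$. Let $(X,Y,f,h)$ be a position with surplus $m\mu$, with $f^\top h=2m\mu$, and with $(\mathbf 1-f)\circ(\mathbf 1-h)\ge(\mu/4)\mathbf 1$. Put $\nu=\mu/4$. Then there is a $\nu$-centered position $(X,Y,f',h')$ with $f'^\top h'=2m\nu$.*

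PROOF. For $x<\mathbf 1$, let $\psi(x)=\sum_j(x_j+\nu\ln(1-x_j))$. This function has a negative definite Hessian and compact superlevel sets. For $t\in[0,1]$ we have $tf<\mathbf 1$. So $\psi$ has a unique maximizer $x(t)$ on $tf+X$, and $x(t)$ is continuously differentiable by the implicit function theorem.

Put $\Phi(t)=\psi(x(t))$ and $y(t)=\nabla\psi(x(t))$. Then $x(t)\perp Y$, $y(t)\perp X$, and $(\mathbf 1-x(t))\circ(\mathbf 1-y(t))=\nu\mathbf 1$. Thus $(X,Y,x(t),y(t))$ is a $\nu$-centered position. Also, $\Phi'(t)=f^\top y(t)$, and hence

$$x(t)^\top y(t)=t\,\Phi'(t).$$

It suffices to find $t$ with $t\Phi'(t)=2m\nu$. Suppose there is none. The function $t\Phi'(t)$ is continuous and vanishes at $0$, so it stays below $2m\nu$. Integrating gives

$$\Phi(1)-\Phi(1/4)\le2m\nu\ln4<3m\nu.\tag{4}$$

Let $p=\mathbf 1-f$, $q=\mathbf 1-h$, and $x=x(1/4)$. We have $h^\top x=f^\top h/4=m\mu/2$ and $\mathbf 1^\top q=\mathbf 1^\top f-m\mu$. Therefore

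$$\mathbf 1^\top x=h^\top x+\mathbf 1^\top q-q^\top(\mathbf 1-x)=\mathbf 1^\top f-2m\nu-q^\top(\mathbf 1-x).$$

For every $r>0$, the inequality $p_jq_j\ge\nu$ gives

$$\nu\ln r-q_jr\le\nu\ln(\nu/q_j)-\nu\le\nu\ln p_j-\nu.$$

Apply this with $r=1-x_j$ and sum over $j$. We obtain $\Phi(1/4)\le\psi(f)-3m\nu\le\Phi(1)-3m\nu$, which contradicts (4). □

THEOREM 7.2. *Let $U\ge m$ and $0<\epsilon\le1/24$. Suppose a deterministic black-box algorithm makes at most $N\ge1$ solves and always estimates $v_U$ within $\epsilon m$. Then*

$$N\ge\min\left(2^{-19}m,\ \ 2^{-11}\sqrt{m\log_2\frac1{12\epsilon}}\right).$$

PROOF. Since $v_U=v_\infty$, we may take $U=\infty$. Assume $N\le2^{-19}m$. Start from $X=Y=\{0\}$ and $f=h=(2-\sqrt2)\mathbf 1$. This position is $\mu_0$-centered with $\mu_0=(\sqrt2-1)^2>1/6$, and $f^\top h=2m\mu_0$.

Every phase will start from a $\mu$-centered position with $f^\top h=2m\mu$. By (1), such a position has surplus $m\mu$. Take $H_1=H_2=m/(384N)$. Theorem 4.3 lets a phase answer up to

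$$T_0=\lfloor H_1/1024\rfloor\ge\frac m{2^{20}N}$$

iterations, or all of them if $N\le T_0$. At the end of the phase, the hypotheses of Lemma 7.1 hold. If the algorithm continues, we apply that lemma and start a new phase with $\mu/4$ in place of $\mu$.

There are at most $N$ iterations, so Lemma 7.1 is applied $J\le2^{20}N^2/m$ times. The final surplus exceeds $4^{-J}m/6$. By Lemma 3.2, there are two consistent spaces whose values differ by at least the surplus. The output is within $\epsilon m$ of both values, so $4^{-J}\le12\epsilon$. This gives $N^2\ge2^{-21}m\log_2(1/(12\epsilon))$. □

## 8. *Other Formulations*

In a maximum flow problem, the objective is the flow on one return arc. To obtain this form, add an arc $0$ and pass to the space $\mathcal C^+=\{(x,\mathbf 1^\top x):x\in\mathcal C\}$. The maximum flow on arc $0$ is then $v_U(\mathcal C)$.

Consider a solve in $\mathcal C^+$ with lengths $(\ell,\ell_0)$ and right-hand side $(w,w_0)$. Let $x_w$ and $x_{\mathbf 1}$ be the circulations returned in $\mathcal C$ for the lengths $\ell$ and the right-hand sides $w$ and $\mathbf 1$. The optimality conditions show that the answer in $\mathcal C^+$ is determined by

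$$x=x_w+\frac{w_0-\ell_0\mathbf 1^\top x_w}{1+\ell_0\mathbf 1^\top x_{\mathbf 1}}\;x_{\mathbf 1}.$$

The denominator is positive, since $\mathbf 1^\top x_{\mathbf 1}=\|x_{\mathbf 1}\|^2_{\mathrm{diag}(\ell)}$. So an iteration in $\mathcal C^+$ is simulated by an iteration in $\mathcal C$ with one extra solve. All our bounds therefore hold, up to constants, for length function algorithms on this form of the problem.

Next consider linear programs in standard form. Let $A$ be the orthogonal projector onto $\mathcal C^\perp$. The substitution $z=\mathbf 1-f$ turns the problem with $U=\infty$ into

$$\min\{\mathbf 1^\top z:\ Az=A\mathbf 1,\ z\ge0\}.\tag{5}$$

The point $z=\mathbf 1$, with dual slack $\mathbf 1$, lies on the central path and has duality gap $m$. An optimal $z^*$ and an optimal dual slack $s^*$ satisfy $(z^*-\mathbf 1)^\top(s^*-\mathbf 1)=0$ and $z^{*\top}s^*=0$. Hence their entries sum to $m$.

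COROLLARY 8.1. *Suppose a deterministic algorithm for the programs (5) accesses $A$ only by multiplying it with vectors and by obtaining minimum-norm solutions of systems $A\Theta A^\top\lambda=Ar$. It may choose the vector $r$ and the symmetric positive definite matrix $\Theta$ freely. To find a feasible primal-dual pair with gap at most $m/2$, it needs $\Omega(\sqrt m)$ such operations in the worst case.*

PROOF. The product $Aw=A^\top w$ is the tension returned for $D=I$ and right-hand side $w$. This covers the input vector $A\mathbf 1$ as well. The minimum-norm solution $\lambda$ is the tension returned for $D=\Theta^{-1}$ and $w=\Theta^{-1}r$. So the algorithm is a black-box algorithm.

A feasible pair with gap at most $m/2$ confines $v_\infty$ to an interval of length $m/2$. Apply Theorem 6.1 with $\delta=1/5$ and $T=N$. □

## 9. *Concluding Remarks*

A deterministic method that halves the duality gap with $o(\sqrt m)$ Newton systems must obtain information about the constraints in some other way. A new barrier, new weights, or a new step rule will not suffice if they are computed from earlier solves alone.

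The main open problem is whether randomization helps. Our adversary chooses its spikes after seeing each metric, and we have no fixed distribution of instances with the same effect. Random right-hand sides do reveal useful information, such as the leverage scores used by Lee and Sidford [2014].

The dependence on accuracy is not settled. We prove $\Omega(\sqrt{m\log(1/\epsilon)})$, while path following gives $O(\sqrt m\log(1/\epsilon))$. Both bounds are capped at $m$, since $m$ solves determine $\mathcal C$.

Finally, a lower bound for graphs would need a different model. Only finitely many circulation spaces come from graphs with $m$ arcs, and one exact solve with a generic right-hand side tells them apart. We do not know how few electrical flow or blocking flow computations suffice on graphs when the work of computing the lengths is limited.
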